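# The initial matrices for which a class of variable metric methods converges locally and superlinearly

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Ritter's class of variable metric methods with step size one and parameters $\beta_1+\beta_2=1$, which excludes the rank one method. Let $z\in E^n$, $n\ge2$, be a minimizer at which the Hessian matrix $G$ is positive definite and satisfies a Lipschitz condition. We show that a symmetric initial matrix $H_0$ gives convergence from all points near $z$, for all such functions, if and only if $H_0$ and $\beta_1G^{-1}+\beta_2H_0$ are positive definite. The convergence is then superlinear. For fixed parameters and almost every symmetric $H_0$, definite or not, the starting points that give superlinear convergence have density one at $z$. On a strictly convex quadratic function each method converges superlinearly from almost every pair $(x_0,H_0)$.

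AMS Subject Classification: 90C30, 90C53

Key Words: Variable metric method, Broyden class, initial matrix, superlinear convergence, invariant measure.

## Significance and explanation

A step size of one saves the work of a line search. For methods outside the convex part of the Broyden class, the local theory justifies this choice only if good approximations to both the minimizer and the inverse Hessian matrix are available. The second approximation is often the harder one to obtain.

This paper determines exactly what is required of the initial matrix. In particular, each method considered can be started with a suitable multiple of the identity. Almost every matrix that violates the requirement still works for all but a vanishing fraction of the points near the minimizer.

## 1. Introduction

A variable metric method approximates a minimizer $z$ by points $x_j$ and the inverse of the Hessian matrix $G$ at $z$ by matrices $H_j$. Broyden, Dennis and Moré [3] proved superlinear convergence of the BFGS and DFP methods with step size one when $x_0$ is near $z$ and $H_0$ is near $G^{-1}$. Ritter [10] obtained the same conclusion, together with square summability of the error ratios, for every member of the Broyden class [2] with fixed parameters $\beta_1+\beta_2\ne0$. Stachurski [13] treated bounded variable parameters, again with $H_0$ near $G^{-1}$.

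More is known for the convex class, $\beta_1\beta_2\ge0$, which preserves positive definiteness. Griewank and Toint [7] gave a local analysis. Rodomanov and Nesterov [11], [12] and Jin and Mokhtari [8] proved rates of the form $(R/j)^{j/2}$, and in [11], [12] the matrix $H_0$ may be a suitable multiple of the identity. Byrd, Liu and Nocedal [4] went beyond the convex class, using a line search and parameters that are restricted in each iteration so that $H_j$ stays positive definite.

Here we remove from Ritter's theorem the hypothesis that $H_0$ is near $G^{-1}$. Normalize the parameters by $\beta_1+\beta_2=1$. Theorem 1 shows that the conclusions of that theorem hold whenever
$$H_0\quad\text{and}\quad\beta_1G^{-1}+\beta_2H_0\quad\text{are positive definite.}$$
For every other symmetric $H_0$, local convergence fails for some smooth uniformly convex function with Hessian matrix $G$ at $z$. In the convex class the sufficiency part is close to [7], [11], [12], and we claim it as new only outside that class.

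If the condition is violated, the matrices may become indefinite, and the iterates may converge to a point that is not stationary. Theorem 2 shows that on a strictly convex quadratic function the unmodified method recovers from almost every start. Theorem 3 deduces that, under Ritter's assumption on the function and for almost every symmetric $H_0$, superlinear convergence holds on a set of density one at $z$.

The proofs use a fractional linear transformation of $H_j$ that turns every update of the class into a compression. For BFGS and DFP this is the familiar identity behind [3], and for the convex class the resulting monotonicity of eigenvalues is due to Fletcher [5]. The passage from square summability to a rate follows [8], [11]. For BFGS and DFP with positive definite $H_0$ on quadratic functions, Ge and Powell [6] identified the limit of $H_j$, and Powell [9] studied the recurrences for $n=2$. These are the closest precedents of Section 4. The additional ingredients there are a description of the runs that stall and an invariant measure which shows that they form a null set.

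## 2. Preliminary results

Let $n\ge2$, and let $\mathcal S^n$ be the space of symmetric $(n,n)$-matrices. Transposition is indicated by a prime. We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. "Null" and "almost every" refer to Lebesgue measure. The hypothesis on the function $F$ is that of [10].

**Assumption 1**

The function $F$ is of class $C^2$ on a convex neighborhood $U$ of $z$, $\nabla F(z)=0$, the matrix $G=\nabla^2F(z)$ is positive definite, and $\|\nabla^2F(x)-G\|\le L\|x-z\|$ on $U$.

The update (2.3) of [10] depends only on the ratio of $\beta_1$ and $\beta_2$. Since their sum is not zero, we assume throughout that
$$\beta_1+\beta_2=1 .$$
Multiplying out shows that the update equals
$$\Phi(H,p,d)=\frac{pp'}{d'p}+\Pi\Big(H-\beta_2\frac{Hdd'H}{\beta_1d'p+\beta_2d'Hd}\Big)\Pi',\qquad \Pi=I-\frac{pd'}{d'p}. \tag{2.1}$$
The values $\beta_2=0$ and $\beta_2=1$ give BFGS and DFP.

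**Algorithm**

Step 0: Choose $x_0\in U$ and $H_0\in\mathcal S^n$. Put $j=0$ and $g_0=\nabla F(x_0)$. Stop if $g_0=0$.

Step 1: Put $s_j=H_jg_j$, $x_{j+1}=x_j-s_j$ and $g_{j+1}=\nabla F(x_{j+1})$. Stop if $g_{j+1}=0$.

Step 2: Put $p_j=s_j/\|s_j\|$, $d_j=(g_j-g_{j+1})/\|s_j\|$ and $H_{j+1}=\Phi(H_j,p_j,d_j)$. Increase $j$ by one and return to Step 1.

A run is *well-defined* if it stays in $U$ and involves no division by zero. It *fails* if it neither reaches $z$ nor converges to $z$.

The algorithm is invariant under the substitution $x\mapsto G^{1/2}(x-z)$, $H\mapsto G^{1/2}HG^{1/2}$. **In all lemmas and proofs we therefore take $z=0$ and $G=I$.** With a new constant $L$, Taylor's theorem gives
$$\|\nabla F(x)-x\|\le L\|x\|^2,\qquad \|d_j-p_j\|\le L\max\{\|x_j\|,\|x_{j+1}\|\}. \tag{2.2}$$

With $H$ we associate $K=\beta_1I+\beta_2H$ and, if $K$ is nonsingular, the symmetric matrix
$$M=K^{-1}(H-I).$$
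Indices on $H$ carry over to $K$ and $M$. We have
$$I-\beta_2M=K^{-1},\qquad I+\beta_1M=K^{-1}H. \tag{2.3}$$

**Lemma 1**

Let $K$ be nonsingular, $\|p\|=1$ and $P=I-pp'$.

i) The matrix $H^+=\Phi(H,p,p)$ is defined if and only if $I-\beta_2PMP$ is nonsingular. In this case $K^+$ is nonsingular and $M^+=PMP$.

ii) The $i$-th largest eigenvalue of $PMP$ lies in the closed interval between $0$ and the $i$-th largest eigenvalue of $M$.

iii) $\|PMP\|_F^2\le\|M\|_F^2-\|Mp\|^2$.

*Proof:*

Use an orthonormal basis with first vector $p$, and let $C$ be the lower right block of $M$ of order $n-1$. For $d=p$ the inner denominator in (2.1) is $p'Kp$. By (2.3) and Cramer's rule it equals $\det(I-\beta_2C)/\det(I-\beta_2M)$. If it is not zero, then $\beta_2PHp=PKp$ gives
$$K^+=pp'+P\Big(K-\frac{Kpp'K}{p'Kp}\Big)P .$$
The lower block is a Schur complement of $K$, so its inverse is the lower block $I-\beta_2C$ of $K^{-1}$. This proves i) for $\beta_2\neq0$. For $\beta_2=0$ we have $M=H-I$, and i) is immediate.

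The eigenvalues of $C$ interlace those of $M$, and $PMP$ has the eigenvalues of $C$ together with $0$. This gives ii). Finally, $\|PMP\|_F^2=\|M\|_F^2-2\|Mp\|^2+(p'Mp)^2$, which gives iii). ∎

The next lemma uses the classical fact that a singular matrix confines all later iterates to a hyperplane.

**Lemma 2**

Let $x_j\ne0$, $g_j=x_j$ and $g_{j+1}=x_{j+1}$. The run fails in each of the following cases.

i) $x_j'H_jK_jH_jx_j=0$.

ii) $K_j$ is positive or negative definite and $x_j'H_jK_jx_j=0$.

*Proof:*

In case i) we have $x_{j+1}\ne0$, since otherwise $H_jx_j=x_j$ and the given expression would equal $\|x_j\|^2$. Step 2 then divides by zero.

In case ii) we may suppose that $H_{j+1}$ is defined. The vector $v=K_jx_j$ satisfies $v's_j=0$ and $H_jv=K_js_j$. With $P=I-p_jp_j'$, (2.1) gives
$$H_{j+1}v=PK_js_j-\beta_2PH_js_j=0 .$$
If $H_iv=0$, then $v's_i=0$ and, by (2.1), $H_{i+1}v=0$. Hence every later iterate satisfies $v'x_i=v'x_j=x_j'K_jx_j\neq0$. ∎

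## 3. Superlinear convergence from a full neighborhood

In this section $\beta_2$ may be chosen anew in each iteration from a compact interval $J$, with $\beta_1=1-\beta_2$. The methods of [10] correspond to intervals consisting of one point. Define the open set
$$\mathcal H_J=\{H\in\mathcal S^n:\ H\text{ and }\beta_1G^{-1}+\beta_2H\text{ are positive definite for all }\beta_2\in J\}.$$
The following two lemmas lead to the result that $\mathcal H_J$ is exactly the set of admissible initial matrices.

**Lemma 3**

Let $\Lambda$ be a compact interval containing $1$ such that
$$0<k_-\le\beta_1+\beta_2\lambda\le k_+\qquad\text{for }\lambda\in\Lambda,\ \beta_2\in J.$$
Let $\|p\|=1$, and let $H$ have its ordered eigenvalues $\lambda_i$ in $\Lambda$. Then $H^+=\Phi(H,p,p)$ is defined, its $i$-th eigenvalue $\lambda_i^+$ lies between $1$ and $\lambda_i$, and
$$\|H^+-I\|_F^2\le\|H-I\|_F^2-k_-^3k_+^{-2}\|(H-I)p\|^2 .$$

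*Proof:*

The update is defined because $p'Kp\ge k_-$. The fractional linear function $\mu(\lambda)=(\lambda-1)/(\beta_1+\beta_2\lambda)$ is injective, increases on $\Lambda$, and vanishes at $1$. Thus the statement on eigenvalues follows from Lemma 1.

The derivative of $\mu^2$ is $2(\lambda-1)/(\beta_1+\beta_2\lambda)^3$. Therefore
$$\mu(\lambda_i)^2-\mu(\lambda_i^+)^2\le k_-^{-3}\big[(\lambda_i-1)^2-(\lambda_i^+-1)^2\big].$$
Sum over $i$, and use Lemma 1 iii) and $\|Mp\|\ge\|(H-I)p\|/k_+$. ∎

**Lemma 4**

Let $\beta_2$ be fixed, and suppose that $H_0$ and $K_0$ are not both positive definite. Then there is a uniformly convex $F\in C^\infty(E^n)$ with $\nabla F(0)=0$ and $\nabla^2F(0)=I$ for which the algorithm fails from points arbitrarily close to $0$.

*Proof:*

If $H_0$ is singular or $K_0$ is not definite, condition i) of Lemma 2 holds for some $x_0\ne0$. If $K_0$ is definite and $H_0$ has eigenvalues of both signs, condition ii) holds for some $x_0\ne0$. Both conditions are homogeneous in $x_0$, so in these cases we take $F(x)=\frac12\|x\|^2$.

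It remains to consider definite matrices $H_0$ and $K_0$, at least one of which is negative definite. Let $H_0v=\lambda v$ with $\|v\|=1$. Then $\lambda\notin\{0,1\}$. Put
$$\bar H=\Phi(H_0,v,v)=H_0+(1-\lambda)vv'.$$
This matrix is nonsingular. It has the eigenvalue $1$ and retains $n-1\ge1$ eigenvalues of $H_0$. Define $\phi(x,H)=x'HKHx$ if $K_0$ is negative definite, and $\phi(x,H)=x'HKx$ otherwise. In both cases $\phi(\cdot,\bar H)$ takes both signs. In the second case $\bar K$ is positive definite.

Fix $t>0$. Consider a run with $x_0=tv$ and the gradients
$$g_0=x_0,\qquad g_1=x_1+r,\qquad g_2=x_2,\qquad g_3=x_3,$$
where $r\ne0$ is small. Then $s_0=\lambda x_0$, $x_1=(1-\lambda)x_0$ and
$$g_1=\frac{1-\lambda}{\lambda}(g_0-g_1)+\frac r\lambda .$$
Since $H_1(g_0-g_1)=s_0$, we obtain $x_2=-H_1r/\lambda$. As $r\to0$, both $H_1$ and $H_2$ tend to $\bar H$. Hence, for $r=\varepsilon u$ with $\|u\|=1$,
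$$\varepsilon^{-2}\phi(x_2,H_2)\to\lambda^{-2}\phi(\bar Hu,\bar H)\qquad\text{as }\varepsilon\to0 .$$
The unit sphere is connected. Thus, for every small $\varepsilon>0$, some $r$ of norm $\varepsilon$ gives $\phi(x_2,H_2)=0$ and $x_2\neq0$. This run fails by Lemma 2.

We realize infinitely many such runs with one function
$$F(x)=\tfrac12\|x\|^2+\sum_{i\ge1}\chi_i(x)\,r_i'x .$$
At stage $i$, take an open ball $B_i$ about $0$, of radius at most $1/i$, that misses the supports of the earlier terms and the nonzero points $x_0,\dots,x_3$ of the earlier runs. Choose $t_i>0$ with $t_iv\in B_i$ and $(1-\lambda)t_iv\in B_i$. Let $\chi_i$ be smooth, equal to one near $(1-\lambda)t_iv$, and compactly supported in $B_i\setminus\{0,t_iv\}$.

Choose $r_i$ as above and so small that $x_2,x_3\in B_i\setminus\operatorname{supp}\chi_i$, and that the derivatives of the $i$-th term of orders $0,\dots,i+2$ have norm at most $2^{-i-1}$. The series then converges with all its derivatives, $\|\nabla^2F-I\|\le\frac12$ everywhere, $\nabla F(0)=0$ and $\nabla^2F(0)=I$. The run from $t_iv$ has the prescribed gradients and therefore fails. ∎

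**Theorem 1**

a) Let Assumption 1 hold, and let $\mathcal C\subset\mathcal H_J$ be compact. There are positive numbers $\delta^*$ and $R$ such that, for $H_0\in\mathcal C$, $\|x_0-z\|\le\delta^*$ and every choice of parameters $\beta_2\in J$, the run is well-defined and has the following properties.

i) Every $H_j$ is positive definite, and $\{H_j\}$ and $\{H_j^{-1}\}$ are bounded.

ii) The run stops at $z$, or
$$\sum_{j=0}^\infty\Big(\frac{\|x_{j+1}-z\|}{\|x_j-z\|}\Big)^2\le R\qquad\text{and}\qquad\|x_j-z\|\le\Big(\frac Rj\Big)^{j/2}\|x_0-z\|\quad(j\ge1).$$

b) Let $G$ be positive definite and $H_0\in\mathcal S^n\setminus\mathcal H_J$. There are a fixed $\beta_2\in J$ and a uniformly convex $F\in C^\infty(E^n)$, with minimizer $z$ and $\nabla^2F(z)=G$, for which the algorithm fails from points arbitrarily close to $z$.

*Proof:*

Part b) is Lemma 4.

For part a), choose $\Lambda=[\lambda_-,\lambda_+]\subset(0,\infty)$ as in Lemma 3 and $\varepsilon>0$ such that $[\lambda_-+\varepsilon,\lambda_+-\varepsilon]$ contains $1$ and the spectra of all matrices in $\mathcal C$. Put
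$$e_j=\|x_j\|,\qquad\psi_j=\|H_j-I\|_F^2,\qquad H_j^+=\Phi(H_j,p_j,p_j).$$

Suppose that the spectrum of $H_j$ lies in $\Lambda$ and $0<e_j\le\rho$, where $\rho$ is a sufficiently small constant. By (2.2), $s_j\ne0$, $s_j=O(e_j)$, $x_{j+1}\in U$, and
$$d_j=p_j+O(e_j),\qquad x_{j+1}=H_j^{-1}(I-H_j)s_j+O(e_j^2).$$
Also $g_{j+1}=0$ only if $x_{j+1}=0$. The map $\Phi$ is smooth near the compact set on which $d=p$, $\|p\|=1$, $\beta_2\in J$ and the spectrum of $H$ lies in $\Lambda$. Together with Lemma 3, this gives positive constants $\gamma_1,\gamma_2$, independent of $j$, such that
$$\|H_{j+1}-H_j^+\|\le\gamma_2e_j,\qquad (e_{j+1}/e_j)^2\le\gamma_1(\psi_j-\psi_{j+1})+\gamma_2e_j. \tag{3.1}$$
Define
$$R=\varepsilon+\gamma_1\max_{H\in\mathcal C}\|H-I\|_F^2,\qquad \delta^*=\frac{\min\{\rho,\varepsilon/\gamma_2\}}{1+\sum_{j\ge1}(R/j)^{j/2}} .$$

Assume inductively that $H_0,\dots,H_k$ have their spectra in $\Lambda$ and that $e_j\le(R/j)^{j/2}e_0$ for $1\le j\le k$. Then $e_j\le\rho$ for $j\le k$, and $\gamma_2\sum_{j\le k}e_j\le\varepsilon$.

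By Lemma 3 and (3.1), the smallest interval containing $1$ and the spectrum of $H_j$ grows at each end by at most $\gamma_2e_j$ in iteration $j$. Hence the spectrum of $H_{k+1}$ lies in $\Lambda$. Summing (3.1) gives $\sum_{j\le k}(e_{j+1}/e_j)^2\le R$. The inequality between the arithmetic and geometric means then gives the bound for $e_{k+1}$, which completes the induction.

Returning to the original coordinates changes only the constants. ∎

For fixed $\beta_2$, the theorem says that the eigenvalues of $H_0G$ must lie in the following interval.

| Parameter | Interval |
|---|---|
| $\beta_2<0$ | $(0,\ 1-1/\beta_2)$ |
| $0\le\beta_2\le1$ | $(0,\ \infty)$ |
| $\beta_2>1$ | $(1-1/\beta_2,\ \infty)$ |

Thus $H_0=\gamma I$ is admissible if $\beta_2\le1$ and $0<\gamma\le1/\|G\|$, or if $\beta_2\ge0$ and $\gamma\ge\|G^{-1}\|$. The ball $\|H_0-G^{-1}\|\le\delta$ used in [10] consists of admissible matrices if and only if
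$$\delta<\frac1{\|G\|\max\{1,|\beta_2|\}} .$$

## 4. Superlinear convergence with almost every initial matrix

From now on $\beta_1$ and $\beta_2$ are fixed. Through the proof of Theorem 2 we take $F(x)=\frac12\|x\|^2$ and $U=E^n$. Then $d_j=p_j$, and Lemma 1 describes the update exactly.

Call a run *regular* if it is well-defined and infinite, every $H_j$ and $K_j$ is nonsingular, and for each $j$ no eigenvector of $M_j$ is orthogonal to $p_j$. We first determine how a regular run can behave.

Suppose that $H_j,K_j,H_{j+1},K_{j+1}$ are nonsingular. Define
$$w_j=M_jp_j,\qquad a_j=p_j'w_j,\qquad b_j=w_j-a_jp_j,$$
$$f_j=(I+\beta_1M_{j+1})^{-1}b_j,\qquad q_j=(I-\beta_2M_{j+1})^{-1}b_j,$$
$$\sigma_j=a_j-\beta_1b_j'f_j,\qquad N_j=(\sigma_j^2+\|q_j\|^2)^{1/2}.$$
The vectors $b_j,f_j,q_j$ are orthogonal to $p_j$, and
$$M_{j+1}p_j=0,\qquad M_j=M_{j+1}+b_jp_j'+p_jb_j'+a_jp_jp_j'. \tag{4.1}$$
Taking a Schur complement gives
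$$\det(I+\beta_1M_j)=(1+\beta_1\sigma_j)\det(I+\beta_1M_{j+1}). \tag{4.2}$$
By (4.1),
$$M_j(p_j-\beta_1f_j)=\sigma_jp_j+f_j,\qquad (I+\beta_1M_j)(p_j-\beta_1f_j)=(1+\beta_1\sigma_j)p_j. \tag{4.3}$$
Since $x_{j+1}=-M_j(I+\beta_1M_j)^{-1}s_j$ by (2.3), it follows that
$$x_{j+1}=-\|s_j\|\frac{\sigma_jp_j+f_j}{1+\beta_1\sigma_j},\qquad s_{j+1}=-\|s_j\|\frac{\sigma_jp_j+q_j}{1+\beta_1\sigma_j}. \tag{4.4}$$
Changing the sign of $p_j$ affects neither the matrices nor $\sigma_j$. We use this freedom to arrange that
$$N_jp_{j+1}=\sigma_jp_j+q_j. \tag{4.5}$$

**Lemma 5**

In a regular run, put $\theta_j=\sigma_j/(1+\beta_1\sigma_j)$. Then
$$M_{j+1}q_j=N_jw_{j+1},\qquad q_j=b_j+\beta_2N_jw_{j+1}, \tag{4.6}$$
$$N_j^2\theta_{j+1}=\sigma_j-a_j-\beta_2b_j'q_j+\|q_j\|^2. \tag{4.7}$$
Moreover:

i) The ordered eigenvalues of $M_j$ converge, and $w_j$, $a_j$, $b_j$ and $M_{j+1}-M_j$ tend to zero.

ii) $\liminf\beta_1\sigma_j\ge0$, and $\{\theta_j\}$ is bounded.

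iii) $N_j\le2(|\sigma_j|+\|b_j\|)$ for large $j$.

*Proof:*

The relations (4.6) follow from (4.5) and the definition of $q_j$. By (4.3), $\theta_j=p_j'M_j(I+\beta_1M_j)^{-1}p_j$. Hence
$$N_j^2\theta_{j+1}=q_j'M_{j+1}(I+\beta_1M_{j+1})^{-1}q_j,$$
and (4.7) follows from the identity
$$\frac{\mu}{(1+\beta_1\mu)(1-\beta_2\mu)^2}=-\frac{\beta_1}{1+\beta_1\mu}-\frac{\beta_2}{1-\beta_2\mu}+\frac1{(1-\beta_2\mu)^2}.$$

By Lemma 1, each ordered eigenvalue $\mu_{ij}$ of $M_j$ is monotone and bounded in $j$, and $\sum\|w_j\|^2<\infty$. With (4.1) this proves i).

By (4.2), $1+\beta_1\sigma_j$ is the product over $i$ of the quotients $(1+\beta_1\mu_{ij})/(1+\beta_1\mu_{i,j+1})$. Such a quotient tends to one if its numerator has a nonzero limit. Otherwise it is at least one, by monotonicity. This proves ii) for $\beta_1\ne0$. For $\beta_1=0$ we have $\theta_j=\sigma_j=a_j\to0$.

Finally, (4.6) gives $N_j\le|\sigma_j|+\|b_j\|+o(N_j)$, which proves iii). ∎

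**Lemma 6**

In a regular run, $\{\sigma_j\}$ is bounded and $q_j\to0$.

*Proof:*

Suppose that $|\sigma_j|\to\infty$ along a subsequence. All estimates below refer to this subsequence. Put
$$\varepsilon=(1+\|q_j\|)/N_j .$$
By (4.6), $\varepsilon\to0$, and so $|\sigma_j|/N_j\to1$. Furthermore,
$$w_{j+1}=M_{j+1}q_j/N_j=O(\varepsilon),\qquad a_{j+1}=q_j'M_{j+1}q_j/N_j^2=O(\varepsilon^2).$$
From (4.7) we obtain $\theta_{j+1}=\sigma_j/N_j^2+O(\varepsilon^2)=O(\varepsilon)$. Therefore
$$\sigma_{j+1}=\frac{\theta_{j+1}}{1-\beta_1\theta_{j+1}}=\frac{\sigma_j}{N_j^2}+O(\varepsilon^2),$$
and Lemma 5 iii) gives $N_{j+1}=O(\varepsilon)$. Now use (4.7) with index $j+1$. Since $\theta_{j+2}$ is bounded, it yields $\sigma_{j+1}=O(\varepsilon^2)$. Consequently
$$1/N_j=O(\varepsilon^2). \tag{4.8}$$

Next, by (4.1) and (4.6),
$$M_{j+2}w_{j+1}=M_{j+2}b_{j+1}=N_{j+1}(I-\beta_2M_{j+2})w_{j+2}=o(\varepsilon).$$
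Since $M_{j+2}-M_{j+1}\to0$, also $M_{j+1}w_{j+1}=o(\varepsilon)$. By (4.6),
$$q_j/N_j=\beta_2w_{j+1}+o(\varepsilon).$$
Multiplying this relation by $M_{j+1}$ gives $w_{j+1}=o(\varepsilon)$. The relation itself then gives $q_j/N_j=o(\varepsilon)$. With (4.8) we obtain $\varepsilon=o(\varepsilon)$, a contradiction.

Thus $\{\sigma_j\}$ is bounded. So is $\{N_j\}$, by Lemma 5 iii), and (4.6) gives $q_j\to0$. ∎

**Lemma 7**

Every regular run has one of the following properties.

i) $M_j\to0$.

ii) $\beta_1\ne0$ and $\sigma_j\to\sigma^*$, where $\sigma^*$ is the root of $\sigma^2=1+\beta_1\sigma$ with $|\sigma^*|>1$.

*Proof:*

First let $\sigma_j\to0$, so that $N_j\to0$. Suppose that some eigenvalue of $M_j$ has a nonzero limit, and let $2\nu$ be the least modulus of such a limit. Let $Q_j$ be the orthogonal projector belonging to the eigenvalues of $M_j$ of modulus greater than $\nu$. Then
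$$Q_j\neq0,\qquad Q_{j+1}p_j=0,\qquad M_j(I-Q_{j+1})\to0 .$$
For $X=Q_j(I-Q_{j+1})$, (4.1) gives
$$M_jX=XM_j(I-Q_{j+1})+Q_jQ_{j+1}b_jp_j'.$$
Since $\|M_jX\|\ge\nu\|X\|$, we have $\|X\|\le(2/\nu)\|Q_{j+1}b_j\|$ for large $j$. Using $Xp_j=Q_jp_j$ and (4.5), we find
$$\|Q_jp_j\|\le\frac2\nu N_j\|(I-\beta_2M_{j+1})Q_{j+1}p_{j+1}\|\le\frac12\|Q_{j+1}p_{j+1}\|$$
for large $j$. As $\|Q_jp_j\|\le1$, this forces $Q_jp_j=0$ for large $j$, contrary to regularity. Hence i) holds.

Now suppose that $\sigma_j$ does not tend to zero. Then $\beta_1\ne0$, and by Lemma 6 there is an accumulation point $\sigma\ne0$. Along any subsequence with $\sigma_j\to\sigma$, (4.7) gives $\theta_{j+1}\to1/\sigma$. Since $\sigma_{j+1}$ is bounded, it follows that $\sigma\ne\beta_1$ and
$$\sigma_{j+1}\to\varphi(\sigma)=\frac1{\sigma-\beta_1}. \tag{4.9}$$
Thus all iterates of $\sigma$ under $\varphi$ are nonzero accumulation points. By Lemma 5 ii) they have the sign of $\beta_1$.

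The fractional linear map $\varphi$ has the fixed points $\sigma^*$ and $-1/\sigma^*$, and its derivative is $-\varphi^2$. Hence $-1/\sigma^*$ attracts every point other than $\sigma^*$. Its sign is opposite to that of $\beta_1$, so $\sigma=\sigma^*$.

The only possible accumulation points are therefore $0$ and $\sigma^*$. By (4.9) the sequence cannot pass infinitely often from a small neighborhood of $\sigma^*$ to a small neighborhood of $0$. This proves ii). ∎

**Remark 1**

In case ii) the run fails. By (4.4), $\|s_{j+1}\|/\|s_j\|\to1/|\sigma^*|<1$, so $x_j$ converges, and $x_{j+1}$ is within $O(\|s_j\|)$ of the limit. But $\sigma_j=a_j-\beta_1b_j'f_j$ forces $\|f_j\|\to\infty$, and hence $\|x_{j+1}\|/\|s_j\|\to\infty$. The limit is therefore not the minimizer.

To show that case ii) is exceptional, we introduce a map that will represent one iteration in a moving basis. For $(C,c)\in\mathcal S^{n-1}\times E^{n-1}$ put
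$$\sigma(C,c)=c'C(I+\beta_1C)^{-1}c,\qquad V(C,c)=\det(c,Cc,\dots,C^{n-2}c),\qquad\Gamma=V\det C .$$
Let $\mathcal X$ be the set on which $I+\beta_1C$ and $I-\beta_2C$ are nonsingular, $\sigma\ne0$ and $\Gamma\ne0$. It is open and has a null complement. On $\mathcal X$ define $T(C,c)=(C_+,c_+)$ by
$$D=(I-\beta_2C)^{-1}C,\qquad c_+=\frac{Dc}{\sigma(C,c)},\qquad S=(I+c_+c_+')^{-1/2},\qquad C_+=SCS .$$
With $\kappa=(1+\|c_+\|^2)^{-1/2}$ we have $Sc_+=\kappa c_+$, $\det S=\kappa$ and $S^2=I-\kappa^2c_+c_+'$.

**Lemma 8**

The map $T$ is a diffeomorphism of $\mathcal X$ onto its image. It preserves the measure $d\omega=dC\,dc/|\Gamma|$.

*Proof:*

For fixed $C$, the map $c\mapsto c/\sigma(C,c)$ is an involution. Its derivative is $\sigma^{-1}(I-c\nabla\sigma'/\sigma)$, which has determinant $-\sigma^{1-n}$ because $c'\nabla\sigma=2\sigma$. For fixed $c_+$, the linear map $C\mapsto SCS$ on $\mathcal S^{n-1}$ has determinant $\kappa^n$. Thus $T$ is injective, and its Jacobian determinant has modulus
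$$\Delta=\kappa^n|\det D|\,|\sigma|^{1-n}>0. \tag{4.10}$$

We have $SC_+^ic_+=\kappa(S^2C)^ic_+$. Moreover, $(S^2C)^ic_+$ differs from $C^ic_+$ by a combination of $c_+,\dots,C^{i-1}c_+$. Since $D$ commutes with $C$,
$$V(C_+,c_+)=\kappa^{n-2}V(C,c_+)=\kappa^{n-2}\sigma^{1-n}\det D\;V(C,c).$$
Together with $\det C_+=\kappa^2\det C$, this gives $|\Gamma\circ T|=\Delta|\Gamma|$. The change of variables formula completes the proof. ∎

**Lemma 9**

Write $(C_j,c_j)=T^{j-1}(C_1,c_1)$.

i) For almost every $(C_1,c_1)$ the whole orbit lies in $\mathcal X$.

ii) Let $\beta_1\ne0$. Let $B$ be the set of points whose orbit lies in $\mathcal X$, has $C_j$, $c_j$ and $\sigma(C_j,c_j)$ bounded, and satisfies $\det(I+\beta_1C_j)\to0$ at least geometrically. Then $B$ is null.

*Proof:*

By Lemma 8, preimages of null sets under $T$ are null. This gives i).

Along an orbit starting in $B$, the factors $\kappa$ are bounded away from zero. Hence $|\det C_j|\ge e^{-O(j)}$. By (4.10), $\Delta_j\ge e^{-O(j)}$, and so $|\Gamma(C_j,c_j)|\ge e^{-O(j^2)}$.

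For a positive integer $\ell$, let $Y_{j\ell}$ be the set defined by
$$\|C\|\le\ell,\qquad\|c\|\le\ell,\qquad|\Gamma(C,c)|\ge e^{-j^3},\qquad|\det(I+\beta_1C)|\le e^{-\sqrt j}.$$
Let $B_\ell$ consist of the points of $B$ with $(C_j,c_j)\in Y_{j\ell}$ for all $j\ge\ell$. Then $B=\bigcup_\ell B_\ell$, and Lemma 8 gives
$$\omega(B_\ell)\le\omega(Y_{j\ell})\qquad\text{for }j\ge\ell .$$

Write $C=W\operatorname{diag}(\mu_i)W'$ with $W$ orthogonal, and $c=W\zeta$. By Weyl's integration formula [1, Section 4.1], $dC$ is a constant multiple of $\prod_{i<k}|\mu_i-\mu_k|\,d\mu\,dW$, where $dW$ is Haar measure. By Vandermonde's formula,
$$|\Gamma|=\prod_i|\mu_i\zeta_i|\prod_{i<k}|\mu_i-\mu_k| .$$
Consequently
$$d\omega=\text{const}\cdot dW\prod_{i=1}^{n-1}\frac{d\mu_i}{|\mu_i|}\,\frac{d\zeta_i}{|\zeta_i|}.$$

On $Y_{j\ell}$, all $|\mu_i|$ and $|\zeta_i|$ lie in $[\gamma e^{-j^3},\ell]$, where $\gamma>0$ depends only on $n$ and $\ell$. In addition, $|1+\beta_1\mu_i|\le e^{-\sqrt j/(n-1)}$ for some $i$. For large $j$, integration over this variable contributes $O(e^{-\sqrt j/(n-1)})$. Each of the other $2n-3$ variables contributes $O(j^3)$.

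Thus $\omega(Y_{j\ell})\to0$ as $j\to\infty$, and $\omega(B_\ell)=0$. Since $\omega$ has a positive density, $B$ is null. ∎

These lemmas give a global result for quadratic functions.

**Theorem 2**

Let $F$ be a quadratic function with positive definite Hessian matrix $G$ and minimizer $z$. Let $\beta_1,\beta_2$ be fixed with $\beta_1+\beta_2=1$. For almost every $(x_0,H_0)\in E^n\times\mathcal S^n$ the run is well-defined, $H_j\to G^{-1}$, and $\|x_{j+1}-z\|/\|x_j-z\|\to0$.

*Proof:*

By (2.3), the map $(x_0,H_0)\mapsto(s_0,M_0)$ is a diffeomorphism between open sets with null complements. The set of exceptional data is a Borel set. By Fubini's theorem it suffices to fix $s_0\neq0$ and to treat almost every $M_0$.

In an orthonormal basis with first vector $p_0$, write
$$M_0=\begin{pmatrix}a&b'\\ b&C_0\end{pmatrix}.$$
Outside a null set, $I+\beta_1C_0$ and $I-\beta_2C_0$ are nonsingular, $\sigma_0\ne0$ and $V(C_0,b)\ne0$. By Lemma 1, (2.3) and (4.4), the matrices $H_1$ and $K_1$ are then defined and nonsingular, and $x_1\neq0$. No eigenvector of $M_0$ is orthogonal to $p_0$, since it would give an eigenvector of $C_0$ orthogonal to $b$, contrary to $V(C_0,b)\ne0$.

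Put $c_1=(I-\beta_2C_0)^{-1}b/\sigma_0$, form $\kappa$ and $S$ with $c_+=c_1$, and let $C_1=SC_0S$. By (4.5), the orthogonal matrix
$$\begin{pmatrix}\kappa&-\kappa c_1'\\ \kappa c_1&S\end{pmatrix}$$
has first column $p_1$. In the basis formed by its columns, $M_1=\operatorname{diag}(0,C_0)$ becomes
$$\begin{pmatrix}c_1'C_1c_1&c_1'C_1\\ C_1c_1&C_1\end{pmatrix}.$$
Here $\sigma_1=\sigma(C_1,c_1)$ and $V(C_1,C_1c_1)=\Gamma(C_1,c_1)$. If $(C_1,c_1)\in\mathcal X$, the construction can therefore be repeated, and it yields $(C_2,c_2)=T(C_1,c_1)$. By induction the run is regular whenever the orbit of $(C_1,c_1)$ lies in $\mathcal X$.

On the open set under consideration, each of the substitutions
$$(a,b,C_0)\mapsto(\sigma_0,b,C_0)\mapsto(\sigma_0,c_1,C_0)\mapsto(\sigma_0,c_1,C_1)$$
is a diffeomorphism onto its image. A null set of pairs $(C_1,c_1)$ thus arises only from a null set of matrices $M_0$. By Lemma 9 i), almost every run is regular and has its orbit in $\mathcal X$.

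Suppose that such a run has property ii) of Lemma 7. Then $C_j$ and $\sigma_j$ are bounded, and $\|c_{j+1}\|=\|q_j\|/|\sigma_j|\to0$. Since $1+\beta_1\sigma_j\to(\sigma^*)^2>1$, (4.2) shows that
$$\det(I+\beta_1C_j)=\det(I+\beta_1M_{j+1})$$
tends to zero geometrically. Hence $(C_1,c_1)$ belongs to the null set $B$.

Therefore $M_j\to0$ for almost every run. Then $H_j\to I$ by (2.3), and $x_{j+1}=(I-H_j)x_j$ gives superlinear convergence. ∎

We now return to general functions. Call a run *successful* if it is well-defined and either stops at $z$ or has both of the following properties:

- $\sum_j\big(\|x_{j+1}-z\|/\|x_j-z\|\big)^2<\infty$.
- From some index on, the matrices $H_j$ are positive definite and, together with their inverses, bounded.

**Theorem 3**

Let Assumption 1 hold, and let $\beta_1,\beta_2$ be fixed with $\beta_1+\beta_2=1$.

i) There is an open set $\Omega\subset E^n\times\mathcal S^n$ with null complement, depending on $F$ only through $G$, with the following property. For every compact $\mathcal C\subset\Omega$ there is $t_0>0$ such that the run from $(z+t\xi,H_0)$ is successful for all $(\xi,H_0)\in\mathcal C$ and $0<t\le t_0$.

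ii) There is a null set $\mathcal N\subset E^n$, depending only on $n$ and $\beta_2$, with the following property. If $H_0\in\mathcal S^n$ and the vector of ordered eigenvalues of $H_0G$ is not in $\mathcal N$, then
$$\lim_{t\to0}\frac{\operatorname{vol}\{x_0:\ \|x_0-z\|\le t,\ \text{the run from }(x_0,H_0)\text{ is successful}\}}{\operatorname{vol}\{x_0:\ \|x_0-z\|\le t\}}=1 .$$
In particular, this holds for almost every symmetric $H_0$ when $G$ is given, and for almost every positive definite $G$ when $H_0=I$.

*Proof:*

Let $J=\{\beta_2\}$. Let $\Omega$ consist of the pairs $(\xi,H_0)$ for which the run on $\frac12\|x\|^2$ reaches an index $k$ with $x_k\ne0$ and $H_k\in\mathcal H_J$. This set is open. Its complement is null by Theorem 2, because $\mathcal H_J$ is a neighborhood of $I$.

Fix a pair in $\Omega$ with its index $k$. For the function $F$ and the start $(t\xi,H_0)$, the quantities $(x_j/t,H_j)$ are generated by the algorithm with the gradient $\nabla F(tx)/t$. By (2.2), this gradient equals $x+O(t)$ uniformly on bounded sets.

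Hence, for small $t$ and all pairs in a neighborhood of the given one, the first $k$ iterations are well-defined, $x_k=O(t)$, and $H_k$ lies in a fixed compact subset of $\mathcal H_J$. Theorem 1 applies from index $k$ on. A finite covering of $\mathcal C$ proves i).

By Fubini's theorem, the section $\Omega(H_0)=\{\xi:(\xi,H_0)\in\Omega\}$ has a null complement for almost every $H_0$. Since $\Omega$ is invariant under orthogonal changes of coordinates, this property depends only on the eigenvalues of $H_0$. By Weyl's formula the exceptional eigenvalue vectors form a null set $\mathcal N$. In the original coordinates these are the eigenvalues of $H_0G$.

Let $H_0$ be nonexceptional and $\varepsilon>0$. Choose a compact subset $A$ of $\Omega(H_0)$ that lies in the unit ball of the original norm and fills at least the fraction $1-\varepsilon$ of it. By i), all points of $tA$ give successful runs when $t$ is small. This proves ii). ∎

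**Remark 2**

Two natural strengthenings of Theorem 3 ii) are false.

First, "almost every $H_0$" cannot be replaced by "every positive definite $H_0$". If $\beta_2\notin[0,1]$, the matrix $H_0=(1-1/\beta_2)G^{-1}$ is positive definite and has $K_0=0$. On a quadratic function every run with $x_0\ne z$ then fails, by Lemma 2. We do not have an explicit description of $\mathcal N$.

Second, "density one" cannot be replaced by "almost every point of a neighborhood". In normalized coordinates, let $H_0$ be positive definite, and let $v_1,v_2$ be eigenvectors of $K_0$ with eigenvalues of opposite signs. Take $x_0=t\xi$ with $\xi$ on the segment from $v_1$ to $v_2$. For small $t$, the denominator $\tau=\beta_1d_0'p_0+\beta_2d_0'H_0d_0$ changes sign along the segment. Its first zero $\xi_t$ stays away from the endpoints as $t\to0$.

By (2.1), the singular part of $s_1$ is $-\beta_2u(u'g_1)/\tau$, where $u=\Pi H_0d_0$. By (2.2),
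$$u'g_1/\|s_0\|=1-(p_0'H_0p_0)(p_0'H_0^{-1}p_0)+O(t).$$
At $\xi_t$ this is negative for small $t$, because $p_0$ stays away from the eigenvectors of $H_0$. Hence $\|s_1\|\to\infty$ as $\xi$ approaches $\xi_t$ from the side of $v_1$. For every $F$ satisfying Assumption 1 with bounded $U$, every neighborhood of $z$ thus contains a nonempty open set of starting points for which $x_2\notin U$.
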